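\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\R{\mathbb{R}}
\newcommand\V{\mathbb{V}}
\newcommand\EE{\mathbb{E}}
\newcommand\E{\mathcal{E}}
\newcommand\C{\mathcal{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\diag{\mathrm{diag}}

\title{An Exact Convergence Test and Hidden Convexity for Reciprocal Networks of Passive-Short Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of equilibrium-independent passive-short systems are often analyzed after each agent has been passivized, which changes the network and its limit. This paper treats the unmodified network. For SISO agents and controllers coupled diffusively over a connected undirected graph, we show that one explicit matrix inequality, with no free multipliers, is necessary and sufficient for all networks with given passivity indices to converge, in the $\mathcal L_2$ sense and whenever a steady state exists. The inequality is equivalent to uniqueness of the steady state in the static linear networks with those indices. Next, with no passivity assumption, we show that a network of cursive steady-state relations has a unique steady state, globally Lipschitz in constant node and edge biases, if and only if linear changes of the port variables turn it into a dual pair of strongly convex problems. Finally, we determine all linear interconnections of SISO systems for which the steady-state test guarantees convergence under every choice of non-trivial projective quadratic inequalities. They are exactly those whose strongly connected components are reciprocal.
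\end{abstract}

\section{Introduction}
Passivity allows a network to be analyzed through a few properties of its components \cite{Arcak2007}. Its equilibrium-independent versions also remove the need to know the limit in advance \cite{Hines2011,Burger2014}. For diffusively-coupled networks, the limit can then be read from two dual convex problems, the optimal potential problem (OPP) and the optimal flow problem (OFP) \cite{Burger2014}.

This picture breaks down for passive-short systems. Their steady-state relations need not be monotone, and the cost functions of (OPP) and (OFP) need not exist. Sharf, Jain and Zelazo \cite{SJZ} described a shortage of passivity by a planar cone, the solution set of a projective quadratic inequality (PQI). They showed that one linear input-output (I/O) transformation monotonizes the steady-state relation and passivizes the agent. Installing it at every agent restores the optimization framework, for a different network with a different limit.

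The goal of this paper is to understand the original network. We ask when its passivity indices guarantee convergence, what problem its limit solves, and why steady-state geometry should say anything about dynamics.

\subsection{Literature Review}
Passive-short agents can be passivized by local feedback \cite{Jain2018}, by network feedback \cite{Sharf2019}, or by I/O transformations \cite{SJZ,SharfAll}. Sufficient conditions for consensus, in which an excess of passivity on the edges compensates for input-passive-short agents, are given in \cite{Su2026}.

For a general interconnection, the standard method searches for weights that make a sum of storage functions decrease \cite{Moylan1978,Arcak2016}. Such tests are known to be necessary for robustness against time-varying operators \cite{Megretski1993,Shamma1994}. Their failure need not be visible in steady state, as cyclic networks show \cite{ArcakSontag}, and the corresponding steady-state question is NP-hard in general \cite{Poljak1993}.

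The closest earlier result concerns the structured singular value \cite{Packard1993}, which coincides with the norm for symmetric matrices and diagonal uncertainty \cite{Yamamoto1995}. The eigenvector step in Theorem~\ref{thm.alt} below is the elementary real case of this fact. In circuit theory, the passage from monotone elements to convex problems is classical \cite{Minty1960}, as is the use of linear networks to test uniqueness in nonlinear ones \cite{Sandberg1969}. We obtain monotonicity and convexity as consequences of uniqueness.

\subsection{Contributions}
The paper has three main results, all for SISO components.

First, Theorem~\ref{thm.main} gives an exact convergence test for connected reciprocal interconnections, which include diffusive couplings over connected graphs. Agents and controllers may both be passive-short. Each dissipation inequality is divided by $\sqrt{1-4\rho\nu}$ and the results are added. If this sum does not prove convergence of a given signal, then first-order linear components with the same indices give that signal two different steady-state values. Semidefinite cases such as consensus are included. The test is exact for the class of all components with the given indices; a particular network may converge when it fails.

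Second, Theorem~\ref{thm.convex} shows that for cursive relations, uniqueness of the steady state under all constant biases forces a hidden convex structure. This holds if the steady state is globally Lipschitz in the bias, and also if no relation is a straight line or crosses itself. The resulting dual problems describe the unmodified network, and reduce to (OPP) and (OFP) in the passive case.

Third, Theorem~\ref{thm.recip} shows that reciprocity is necessary. If a strongly connected component of a linear interconnection is not reciprocal, then for suitable non-trivial PQIs the steady-state test is passed and the network is unstable.

Sections~\ref{sec.back} and \ref{sec.prob} give the background and formulate the problem. Section~\ref{sec.alt} develops the geometric tool. Sections~\ref{sec.conv}, \ref{sec.opt} and \ref{sec.recip} prove the three results, and Section~\ref{sec.case} presents a case study.

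\paragraph*{Preliminaries}
A graph $\mathcal G=(\V,\EE)$ has incidence matrix $\E$. A square matrix is irreducible if the directed graph of its nonzero entries is strongly connected. The circle of lines through the origin of $\R^2$ is denoted by $\PP^1$. The Legendre transform and subdifferential of a closed proper convex function $\Lambda$ are $\Lambda^\star$ and $\partial\Lambda$. A property holds generically if it holds outside the zero set of a nonzero polynomial.

\section{Background}\label{sec.back}
\subsection{Equilibrium-Independent Shortage of Passivity}
We consider $n$ SISO components
\begin{equation}\label{eq.sys}
\Sigma_i:\quad \dot x_i=f_i(x_i,v_i),\qquad z_i=h_i(x_i,v_i),
\end{equation}
with port variables $w_i=(v_i,z_i)\in\R^2$. Memoryless components are allowed. The \emph{steady-state relation} $k_i\subset\R^2$ is the set of port values at equilibria.

\begin{definition}[\cite{SJZ}]
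A \emph{PQI} is an inequality $q(\xi,\chi)=a\xi^2+b\xi\chi+c\chi^2\ge0$. It is \emph{non-trivial} if $\Delta(q)=b^2-4ac>0$.
\end{definition}

All PQIs in two variables below are non-trivial. Their solution sets are exactly the double cones swept by the closed arcs of $\PP^1$ other than a point or the whole circle \cite[Theorem 3]{SJZ}.

\begin{definition}
The component $\Sigma_i$ \emph{satisfies} $q_i$ if, for each equilibrium with port value $\bar w_i$, there is a storage function $S_i\ge0$ with $\dot S_i\le q_i(w_i-\bar w_i)$ along all trajectories.
\end{definition}

The equilibrium-independent passive-short systems of \cite{SJZ}, with indices $(\rho,\nu)$, correspond to $q=-\nu\xi^2+\xi\chi-\rho\chi^2$ with $\Delta(q)=1-4\rho\nu>0$. Evaluating the dissipation inequality at a second equilibrium gives
\begin{equation}\label{eq.chord}
q_i(\bar w_i'-\bar w_i)\ge0\qquad\text{for all }\bar w_i,\bar w_i'\in k_i .
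\end{equation}

\begin{definition}[\cite{SJZ}]
A relation is \emph{cursive} if it is the image of a continuous map $\gamma:\R\to\R^2$ such that $\|\gamma(t)\|\to\infty$ as $|t|\to\infty$, and $\{t:\gamma(t)=\gamma(s)\text{ for some }s\ne t\}$ has measure zero. We call it \emph{simple} if $\gamma$ can be taken injective.
\end{definition}

A cursive monotone relation is maximally monotone \cite[Lemma 1]{SJZ}, so it equals $\partial\Lambda$ for a closed proper convex $\Lambda$ \cite[Section 24]{Rockafellar}. Invertible linear maps preserve cursivity.

\subsection{Network Model}
The components are interconnected by
\begin{equation}\label{eq.net}
v=Mz+d,
\end{equation}
where $M\in\R^{n\times n}$ and $d\in\R^n$ is a constant \emph{bias}. A \emph{steady state} is a point $\bar w\in\prod_i k_i$ satisfying \eqref{eq.net}. Differences of solutions of \eqref{eq.net} form the $n$-dimensional space
\[
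L=\{w\in\R^{2n}:\ v=Mz\}.
\]
A linear network is \emph{well-posed} if \eqref{eq.sys} and \eqref{eq.net} determine $w$ uniquely from the state and the bias.

\begin{definition}
The matrix $M$ is \emph{reciprocal} if $\diag(c)M$ is symmetric for some nonzero real numbers $c_1,\dots,c_n$, of either sign.
\end{definition}

A \emph{diffusively-coupled network} has an agent $u_i\mapsto y_i$ at each node and a controller $\zeta_e\mapsto\mu_e$ at each edge, with $u=-\E\mu+d_\V$ and $\zeta=\E^\top y+d_\EE$. Thus $v=(u,\zeta)$, $z=(y,\mu)$ and
\[
M=\begin{bmatrix}0&-\E\\ \E^\top&0\end{bmatrix}.
\]
This matrix is reciprocal, with $c=1$ on the nodes and $c=-1$ on the edges. It is irreducible when $\mathcal G$ is connected. The biases are constant loads and formation offsets.

\section{Motivation and Problem Formulation}\label{sec.prob}
Fix PQIs $q_1,\dots,q_n$ and let
\[
\C=\{w\in\R^{2n}:\ q_i(w_i)\ge0\text{ for all }i\}.
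\]
By \eqref{eq.chord}, two steady states with the same bias differ by an element of $L\cap\C$. Conversely, each element of $L\cap\C$ is a steady state, for $d=0$, of a network whose relations are lines in the given cones. We call the condition $L\cap\C=\{0\}$ the \emph{steady-state test}. It says that all these static linear networks have a unique solution.

\begin{example}\label{ex.ring}
Let $v_1=-z_3$, $v_2=z_1$, $v_3=z_2$, and let each cone consist of the gains in $[0,3]$. The steady-state test is passed, as three such gains cannot have product $-1$. The components $3/(s+1)$ satisfy the PQIs, yet the network has poles at $(1\pm3\sqrt3\,j)/2$. This is the familiar instability behind the secant criterion \cite{ArcakSontag}.
\end{example}

\begin{example}\label{ex.agent}
The agent $\dot x=-\sqrt[3]{x}+0.5x+0.5u$, $y=0.5x-0.5u$ of \cite[Example 3]{SJZ} has indices $(\rho,\nu)=(-2/3,-1/3)$. Neither its steady-state relation nor the inverse relation has an integral function, so (OPP) and (OFP) are undefined for any network containing it. Section~\ref{sec.case} shows that arbitrarily large networks containing this agent converge without passivation.
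\end{example}

We therefore ask for which $M$ the steady-state test implies convergence, and what optimization problem then describes the limit.

\section{A Theorem of Alternatives for PQIs}\label{sec.alt}
Let $M$ be reciprocal with weights $c_i$. Define
\begin{equation}\label{eq.Q}
Q(w)=\sum_{i=1}^n\kappa_i\,q_i(w_i),\qquad \kappa_i=\frac{|c_i|}{\sqrt{\Delta(q_i)}} .
\end{equation}

\begin{thm}\label{thm.alt}
Let $M$ be reciprocal.
\begin{enumerate}
\item[i)] $L\cap\C=\{0\}$ if and only if $Q$ is negative definite on $L$.
\item[ii)] If $Q\le0$ on $L$, then $L\cap\C$ spans $\{w\in L:Q(w)=0\}$.
\item[iii)] If $M$ is irreducible, then either $Q\le0$ on $L$, or some $w\in L$ has $q_i(w_i)>0$ for every $i$.
\end{enumerate}
\end{thm}

Part iii) is an S-lemma for any number of quadratic forms, with the multipliers known in advance. We prove two lemmas first. The first chooses, among the passivizing transformations of \cite{SJZ}, ones that preserve reciprocity.

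\begin{lemma}\label{lem.T}
There are matrices $T_i\in\R^{2\times2}$ with $\det T_i=c_i$ such that $(\tilde v_i,\tilde z_i)=T_iw_i$ satisfies $\tilde v_i\tilde z_i=\kappa_iq_i(w_i)$. For any $T_i$ with $\det T_i=c_i$,
\begin{equation}\label{eq.sym}
\tilde v^\top\tilde z'=\tilde z^\top\tilde v'\qquad\text{for all }w,w'\in L .
\end{equation}
\end{lemma}
\begin{proof}
The form $\kappa_iq_i$ has discriminant $c_i^2>0$, so it is a product of two independent linear forms. Take them as the rows of $T_i$. The discriminant of the product is $(\det T_i)^2$, so after exchanging the rows if necessary, $\det T_i=c_i$. Then
\begin{equation}\label{eq.area}
\tilde v^\top\tilde z'-\tilde z^\top\tilde v'=\sum_ic_i(v_iz_i'-z_iv_i'),
\end{equation}
which vanishes on $L$ because $\diag(c)M$ is symmetric.
\end{proof}

\begin{lemma}\label{lem.spread}
Let $M$ be irreducible. Let $O_i\subseteq\R^2$ be open sets, each containing $\ell_i\setminus\{0\}$ for some line $\ell_i\in\PP^1$. Suppose that $w\in L$ has $w_i\in O_i$ for $i$ in a nonempty set $I$, and $w_i=0$ otherwise. Then $L$ meets $\prod_iO_i$.
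\end{lemma}
\begin{proof}
Suppose the complement $J$ of $I$ is nonempty. The projection of $L$ to the ports in $J$ is
\[
\{(M_{JJ}z_J+M_{JI}z_I,\ z_J):\ z\in\R^n\}\subseteq\R^{2|J|}.
\]
Its dimension is $|J|+\operatorname{rank}M_{JI}>|J|$, so it meets $\prod_{j\in J}\ell_j$ in a nonzero point. Let $w'\in L$ project to that point. For small $\epsilon>0$, the vector $w+\epsilon w'$ satisfies the hypothesis with a strictly larger set $I$. Repeating this step proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.alt}]
Take $T_i$ from Lemma~\ref{lem.T}, and introduce the scattering variables
\begin{equation}\label{eq.scat}
\alpha=\tfrac12(\tilde v+\tilde z),\qquad \beta=\tfrac12(\tilde v-\tilde z).
\end{equation}
Then $\kappa_iq_i=\alpha_i^2-\beta_i^2$, and \eqref{eq.sym} becomes $\alpha^\top\beta'=\beta^\top\alpha'$.

Suppose first that some nonzero $w\in L$ has $\beta=0$. Then $Q(w)>0$, and each $w_i$ is zero or has $q_i(w_i)>0$. Both conditions in i) fail, ii) is vacuous, and iii) follows from Lemma~\ref{lem.spread} with $O_i=\{q_i>0\}$.

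Otherwise, $L=\{\alpha=A\beta\}$ for a matrix $A$, which is symmetric by \eqref{eq.sym}. On $L$ we have $Q=\beta^\top(A^2-\mathrm{Id})\beta$. If $\beta$ is a real eigenvector of $A$ with eigenvalue $\lambda$, the corresponding $w\in L$ satisfies
\begin{equation}\label{eq.eig}
\kappa_iq_i(w_i)=(\lambda^2-1)\beta_i^2\qquad\text{for every }i .
\end{equation}
If $Q$ is not negative definite, some $|\lambda|\ge1$, and \eqref{eq.eig} gives a nonzero point of $L\cap\C$. The converse holds as $Q\ge0$ on $\C$. This proves i).

If $Q\le0$ on $L$, its zero set is spanned by the eigenvectors with $\lambda=\pm1$. These lie in $\C$ by \eqref{eq.eig}, and every point of $L\cap\C$ is a zero of $Q$. This proves ii).

Finally, if $Q$ takes a positive value on $L$, some $|\lambda|>1$. By \eqref{eq.eig}, each $w_i$ is then zero or has $q_i(w_i)>0$, and Lemma~\ref{lem.spread} gives iii).
\end{proof}

\section{From Steady States to Convergence}\label{sec.conv}
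\subsection{The Exact Test}
Let $H$ be a linear map selecting the signals of interest. For example, $Hw$ may consist of all port variables, of the outputs $y$, or of the relative outputs $\zeta$.

\begin{thm}\label{thm.main}
Let $M$ be reciprocal and irreducible, and suppose $H$ does not vanish identically on $L$. The following are equivalent.
\begin{enumerate}
\item[a)] $Hw=0$ for all $w\in L\cap\C$.
\item[b)] There is an $\epsilon>0$ with $Q(w)\le-\epsilon\|Hw\|^2$ on $L$.
\item[c)] For all components satisfying $q_1,\dots,q_n$ and every bias admitting a steady state $\bar w$, every solution on $[0,\infty)$ has $H(w-\bar w)\in\mathcal L_2$.
\item[d)] Statement c) holds for well-posed networks of first-order linear time-invariant components.
\end{enumerate}
Moreover, if $Q$ takes a positive value on $L$, then some network as in d) has a unique steady state and an exponentially growing solution.
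\end{thm}

When $w$ is uniformly continuous, c) and Barbalat's lemma give $Hw(t)\to H\bar w$. Existence of $\bar w$ is treated in Corollary~\ref{cor.limit}. The necessity part uses the following components.

\begin{lemma}\label{lem.test}
Let $q=\alpha^2-\beta^2$, where $\alpha,\beta$ are independent linear forms in $(v,z)$. For $|\delta|\le1$ and $|\delta'|<1$, consider
\begin{equation}\label{eq.test}
\dot x=\alpha-x,\qquad \beta=\delta x+\delta'(\alpha-x),
\end{equation}
whose transfer function from $\alpha$ to $\beta$ is $(\delta+\delta's)/(s+1)$. This system satisfies $q$, and its steady-state relation is the line $\beta=\delta\alpha$. It has the form \eqref{eq.sys} for all but at most one value of $\delta'$. A network of such systems is well-posed for generic $(\delta_i')$, and has a unique steady state for generic $(\delta_i)$.
\end{lemma}
\begin{proof}
Since $\alpha=x+\dot x$ and $\beta=\delta x+\delta'\dot x$,
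\[
\alpha^2-\beta^2=(1-\delta^2)x^2+(1-\delta'^2)\dot x^2+\tfrac{d}{dt}\big[(1-\delta\delta')x^2\big].
\]
This proves dissipativity at the origin, and by linearity at every equilibrium. The port variables can be expressed through $(x,v)$ unless $\beta-\delta'\alpha$ is a multiple of $v$.

Lines $a_iv_i+b_iz_i=0$ admit no nonzero point of $L$ exactly when
\begin{equation}\label{eq.det}
\det\big(\diag(a)M+\diag(b)\big)\ne0 .
\end{equation}
The determinant is linear in each pair $(a_i,b_i)$, and is nonzero for the lines $z_i=0$. Hence \eqref{eq.det} holds for generic lines. Apply this to $\beta_i=\delta_i'\alpha_i$ for well-posedness, and to $\beta_i=\delta_i\alpha_i$ for uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Assume a). If some $w\in L$ had all $q_i(w_i)>0$, then $L\cap\C$ would contain an open subset of $L$, and $H$ would vanish on $L$. Hence $Q\le0$ on $L$ by Theorem~\ref{thm.alt}iii). By part ii) of that theorem, $H$ vanishes on the kernel of $Q|_L$, which gives b).

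Assume b). Since $w(t)-\bar w\in L$, the nonnegative function $S=\sum_i\kappa_iS_i$ satisfies
\[
\dot S\le Q(w-\bar w)\le-\epsilon\|H(w-\bar w)\|^2 .
\]
Integration gives c), and d) is a special case.

Assume d), and let $w\in L\cap\C$. In the variables \eqref{eq.scat}, $\beta_i=\delta_i\alpha_i$ for some $|\delta_i|\le1$. Use the components \eqref{eq.test} with these $\delta_i$ and generic $\delta_i'$. For $d=0$, both $0$ and $w$ are steady states. Thus the constant $Hw$ belongs to $\mathcal L_2$, so it is zero. This proves a).

For the last claim, Theorem~\ref{thm.alt}iii) gives $w\in L$ with $\alpha_i\ne0$ and $\beta_i=\tau_i\alpha_i$, $|\tau_i|<1$. Take $\delta=\tau+\eta$ and $\delta'=\tau-\eta$ for a small generic $\eta\in\R^n$. The network is well-posed and has a unique steady state. The $i$th transfer function equals $\tau_i$ at $s=1$, so $e^tw$ is a solution for $d=0$.
\end{proof}

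For a diffusively-coupled network with indices $(\rho_i,\nu_i)$, $i\in\V\cup\EE$, we have $\kappa_i=(1-4\rho_i\nu_i)^{-1/2}$. Let $K=\diag(\kappa_i)$, $R=\diag(\kappa_i\rho_i)$ and $P=\diag(\kappa_i\nu_i)$, with subscripts marking the node and edge blocks. Substituting $u=-\E\mu$ and $\zeta=\E^\top y$ shows that the matrix of $-Q|_L$ in the variables $(y,\mu)$ is
\begin{equation}\label{eq.W}
W=\begin{bmatrix}R_\V+\E P_\EE\E^\top&\frac12(K_\V\E-\E K_\EE)\\[2pt] \frac12(K_\V\E-\E K_\EE)^\top&R_\EE+\E^\top P_\V\E\end{bmatrix}.
\end{equation}

\begin{corollary}
On a connected graph, the indices guarantee convergence of all port variables, in the sense of Theorem~\ref{thm.main}c), if and only if $W\succ0$. They guarantee convergence of $y$ if and only if $W\succeq\epsilon\,\diag(\mathrm{Id},0)$ for some $\epsilon>0$.
\end{corollary}

\begin{remark}
Output-strictly passive agents and passive controllers give $W=\diag(R_\V,0)$, which is the setting of \cite{Burger2014}. Installing an I/O transformation only replaces one PQI by another. Hence Theorem~\ref{thm.main} also decides which collections of transformations guarantee convergence, including those that leave some agents passive-short.
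\end{remark}

\subsection{The Exact PQI of a Network}
The same geometry gives the PQI of a whole network seen from one terminal. Add an external input $e(t)$ to the $r$th entry of \eqref{eq.net}, and take $z_r$ as the output. Suppose the steady-state test is passed. For $\tau\in[-1,1]$, the linear network $\beta=\tau\alpha$ then has a unique solution $w^\tau$ with $d=0$ and $e=1$. Let $g_\pm$ be the value of $z_r$ at $\tau=\pm1$, where every component lies on an edge of its cone.

\begin{proposition}\label{prop.port}
Let $M$ be reciprocal and $L\cap\C=\{0\}$. Then $g_+\ne g_-$, and every network of components satisfying $q_1,\dots,q_n$ satisfies the PQI
\[
(z_r-g_-e)(g_+e-z_r)\ge0
\]
from $e$ to $z_r$. Every gain between $g_-$ and $g_+$ is the steady-state gain of one such network, so no smaller cone is valid for all of them.
\end{proposition}
\begin{proof}
We work with increments, so $d=0$. For two solutions with external inputs $e$ and $e'$, \eqref{eq.area} gives
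\begin{equation}\label{eq.ext}
\tilde v^\top\tilde z'-\tilde z^\top\tilde v'=c_r(ez_r'-z_re').
\end{equation}
Write $w^\pm$ for $w^{\pm1}$, so that $\tilde z^+=0$ and $\tilde v^-=0$. Let $w^\circ\in L$ have $z_r^\circ=0$. By \eqref{eq.ext}, $(\tilde v^+)^\top\tilde z^\circ=(\tilde z^-)^\top\tilde v^\circ=0$ and $(\tilde v^+)^\top\tilde z^-=\sigma$, where $\sigma=c_r(g_--g_+)$. Therefore
\[
Q(aw^++bw^-+w^\circ)=\sigma ab+Q(w^\circ).
\]
The vector $w^+-w^-\in L$ is nonzero, since otherwise $w^+=0$, contradicting $e=1$. Thus $-\sigma=Q(w^+-w^-)<0$ by Theorem~\ref{thm.alt}i). In particular $g_+\ne g_-$, and every solution has the above form with $e=a+b$ and $z_r=ag_++bg_-$. It follows that
\[
Q(w)\le\sigma ab=\frac{\sigma\,(z_r-g_-e)(g_+e-z_r)}{(g_+-g_-)^2}.
\]
A positive multiple of $\sum_i\kappa_iS_i$ is therefore a storage function. The last claim follows from continuity of $w^\tau$ and Lemma~\ref{lem.test}.
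\end{proof}

\section{Uniqueness and the Network Optimization Framework}\label{sec.opt}
In this section $M$ is reciprocal and the relations $k_i$ are cursive. No dissipation inequality is assumed.

\begin{definition}
A \emph{convexification} is a family of matrices $T_i$ with $\det T_i=c_i$ such that every $T_ik_i$ is monotone and $\tilde v^\top\tilde z\le0$ on $L$. It is \emph{strict} if $\tilde v^\top\tilde z$ is negative definite on $L$.
\end{definition}

A convexification is only a change of variables, and nothing is installed in the network. Write $T_ik_i=\{\tilde z_i\in\partial\Lambda_i(\tilde v_i)\}$.

\begin{proposition}\label{prop.opt}
Given a convexification and a bias $d$, there is a convex function $\Psi_d$, quadratic on an affine subspace and infinite elsewhere, such that \eqref{eq.net} is equivalent to $-\tilde v\in\partial\Psi_d(\tilde z)$. If a steady state exists, then the steady states are exactly the pairs $(\tilde v,\tilde z)$ of minimizers of the dual problems
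\begin{align}
&\min_{\tilde z}\ \sum_i\Lambda_i^\star(\tilde z_i)+\Psi_d(\tilde z),\label{eq.P}\\
&\min_{\tilde v}\ \sum_i\Lambda_i(\tilde v_i)+\Psi_d^\star(-\tilde v).\label{eq.F}
\end{align}
If the convexification is strict, both problems are strongly convex, and there is a unique steady state, globally Lipschitz in $d$.
\end{proposition}
\begin{proof}
Let $U=\{\tilde z:w\in L\}$. By \eqref{eq.sym}, the expression $-\tilde v^\top\tilde z'$ depends only on $\tilde z,\tilde z'\in U$, and defines a symmetric positive semidefinite form on $U$. Set $\psi(\tilde z)=-\frac12\tilde v^\top\tilde z$ on $U$, and $\psi=\infty$ elsewhere. Every $w\in L$ satisfies $-\tilde v\in\partial\psi(\tilde z)$. This inclusion defines a subspace of dimension $n$, so it describes $L$. With $(\tilde v_i^0,\tilde z_i^0)=T_i(d_i,0)$, take
\[
\Psi_d(\tilde z)=\psi(\tilde z-\tilde z^0)-(\tilde v^0)^\top\tilde z .
\]
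By the Fenchel--Young inequality, the sum of the costs in \eqref{eq.P} and \eqref{eq.F} is nonnegative. It vanishes exactly when $\tilde z_i\in\partial\Lambda_i(\tilde v_i)$ for all $i$ and $-\tilde v\in\partial\Psi_d(\tilde z)$, that is, at steady states.

In the strict case, $U=\R^n$ and $\psi$ is positive definite, so $\Psi_d$ and $\Psi_d^\star$ are strongly convex. In the variables \eqref{eq.scat}, \eqref{eq.net} reads $\alpha=A\beta+Bd$ with $\|A\|<1$. Each maximally monotone relation $T_ik_i$ is the graph $\beta_i=\varphi_i(\alpha_i)$ of a $1$-Lipschitz function on $\R$. Thus $\alpha\mapsto A\varphi(\alpha)+Bd$ is a contraction, and its fixed point is Lipschitz in $d$.
\end{proof}

For a diffusively-coupled network of monotone relations, take $T_i=\mathrm{Id}$ at the nodes and exchange the two variables at the edges. Then $\tilde z=(y,\zeta)$, and $\Psi_0$ is the indicator of $\zeta=\E^\top y$. Problems \eqref{eq.P} and \eqref{eq.F} become (OPP) and (OFP). The next theorem shows that a convexification is forced by the behavior of the steady states alone.

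\begin{thm}\label{thm.convex}
Let $M$ be reciprocal and let $k_1,\dots,k_n$ be cursive.
\begin{enumerate}
\item[i)] A strict convexification exists if and only if, for every $d\in\R^n$, there is a unique steady state, and it is globally Lipschitz in $d$.
\item[ii)] Suppose $M$ is irreducible, $n\ge2$, and each $k_i$ is simple and is not a straight line. Then a convexification exists if and only if the set of steady states is convex for every $d\in\R^n$. In particular, one exists if there is never more than one steady state.
\end{enumerate}
\end{thm}

A \emph{chord} of a relation $k$ is a nonzero vector of $k-k$. Let $\Theta(k)\subseteq\PP^1$ be the set of directions of chords. To produce two steady states, we must match the lengths of chords at all ports, as well as their directions. The next lemma permits this. Its second part is a form of Hopf's chord theorem \cite{Hopf1937}, and a direct proof is given in the appendix.

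\begin{lemma}\label{lem.chord}
If $k$ is cursive, then $\Theta(k)$ is connected. For each $\theta\in\Theta(k)$, all sufficiently short nonzero vectors of direction $\theta$ are chords of $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.convex}]
In both parts, Proposition~\ref{prop.opt} shows that a convexification gives the stated property. We prove the converses, writing $\Theta_i=\Theta(k_i)$.

i) Every point of $\prod_ik_i$ is a steady state for some bias. The Lipschitz property therefore gives a constant $\Gamma$ with
\begin{equation}\label{eq.lip}
\|w\|\le\Gamma\|v-Mz\|
\end{equation}
for all $w\in\prod_i(k_i-k_i)$. By Lemma~\ref{lem.chord} and scaling, \eqref{eq.lip} holds whenever each $w_i$ lies on a line of $\Theta_i$. By continuity, it holds for the closures $\overline\Theta_i$. Thus the product of the cones over $\overline\Theta_i$ meets $L$ only at $0$.

No $\overline\Theta_i$ is all of $\PP^1$, because fixing a line at each of the other ports imposes only $n-1$ linear conditions on $L$. Each $\overline\Theta_i$ is therefore a point or a proper closed arc. By compactness of the unit sphere of $L$, we may enlarge these sets to the cones of non-trivial PQIs while keeping $L\cap\C=\{0\}$. The matrices of Lemma~\ref{lem.T} make each $k_i$ monotone, as its chords satisfy $q_i\ge0$. They form a strict convexification by Theorem~\ref{thm.alt}i).

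ii) A simple cursive relation contained in a line is the whole line. Hence $\Theta_i$ is not a point, and being connected, it has nonempty interior. Let $O_i$ be the set of nonzero vectors whose direction is interior to $\Theta_i$. We claim that
\begin{equation}\label{eq.empty}
L\cap\textstyle\prod_iO_i=\emptyset .
\end{equation}
Otherwise, this intersection is a nonempty open subset of $L$. Since $M$ is irreducible and $n\ge2$, the projection of $L$ to any one port is onto $\R^2$. The straight segments contained in $k_1$ have only countably many directions, because non-parallel segments correspond to parameter intervals with disjoint interiors. We can thus choose $w$ in the intersection so that $k_1$ contains no segment parallel to $w_1$. By Lemma~\ref{lem.chord}, for small $\epsilon>0$ there is a point $\bar w$ such that $\bar w$ and $\bar w+\epsilon w$ both lie in $\prod_ik_i$. They are steady states for the same bias. By convexity, $k_1$ contains the segment from $\bar w_1$ to $\bar w_1+\epsilon w_1$, a contradiction.

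Next, suppose $\overline\Theta_r=\PP^1$ for some $r$. Then $O_r$ is dense in $\R^2$. Apply Lemma~\ref{lem.spread} with $w=0$, $I=\{r\}$, and $\R^2$ in place of $O_r$. This gives $w\in L$ with $w_i\in O_i$ for all $i\ne r$. A small perturbation within $L$ also achieves $w_r\in O_r$, contradicting \eqref{eq.empty}.

Hence each $\overline\Theta_i$ is the arc of a non-trivial PQI $q_i$, and $O_i=\{q_i>0\}$. By \eqref{eq.empty} and Theorem~\ref{thm.alt}iii), $Q\le0$ on $L$. The matrices of Lemma~\ref{lem.T} form a convexification.
\end{proof}

\begin{corollary}\label{cor.limit}
Let $M$ be reciprocal and $L\cap\C=\{0\}$. Suppose the components satisfy $q_1,\dots,q_n$ and have cursive steady-state relations. Then for every bias the unmodified network has a unique steady state $\bar w$, given by \eqref{eq.P} and \eqref{eq.F}, and every solution on $[0,\infty)$ has $w-\bar w\in\mathcal L_2$.
\end{corollary}
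\begin{proof}
By \eqref{eq.chord} and Theorem~\ref{thm.alt}i), Lemma~\ref{lem.T} provides a strict convexification. Apply Proposition~\ref{prop.opt}, and integrate $\sum_i\kappa_i\dot S_i\le Q(w-\bar w)$.
\end{proof}

\section{Necessity of Reciprocity}\label{sec.recip}
\subsection{General Interconnections}
We now allow any $M\in\R^{n\times n}$. After reordering the ports, $M$ is block lower triangular with irreducible diagonal blocks, one for each strongly connected component. In the next theorem the PQIs range over all non-trivial ones, with no restriction on the sign of the coefficient of $\xi\chi$.

\begin{thm}\label{thm.recip}
The following are equivalent.
\begin{enumerate}
\item[a)] Every irreducible diagonal block of $M$ is reciprocal.
\item[b)] For all PQIs with $L\cap\C=\{0\}$, there are $p_i>0$ such that $\sum_ip_iq_i$ is negative definite on $L$.
\item[c)] For all PQIs with $L\cap\C=\{0\}$, every network satisfying them converges in the sense of Theorem~\ref{thm.main}c) with $H=\mathrm{Id}$.
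\end{enumerate}
If a) fails, then c) fails for a well-posed linear network made of three first-order systems and $n-3$ static gains.
\end{thm}

The proof finds a ring like that of Example~\ref{ex.ring} inside every non-reciprocal block.

\begin{proof}
Assume a) and $L\cap\C=\{0\}$. The determinant \eqref{eq.det} factors over the diagonal blocks, so each block passes the steady-state test. Let $Q_l$ be the form \eqref{eq.Q} of block $l$, and let $z^l$ be its outputs. By Theorem~\ref{thm.alt}i) and Young's inequality, there are $\epsilon,\Gamma>0$ such that
\[
Q_l\le-\epsilon\|z^l\|^2+\Gamma\sum_{j<l}\|z^j\|^2\qquad\text{on }L .
\]
Thus $\sum_l\tau^lQ_l$ is negative definite on $L$ for small $\tau>0$, which proves b). The storage function $\sum_ip_iS_i$ shows that b) implies c).

Now let $B$ be a non-reciprocal irreducible diagonal block, on the index set $I$.

\emph{Step 1: an unbalanced triangle.} For generic $D=\diag(\theta_i)$, the matrix $N=(D-B)^{-1}$ has no zero off-diagonal entry. To see this, expand $N=D^{-1}+D^{-1}BD^{-1}+\cdots$ and take a shortest directed path from $i$ to $j$. The coefficient in $N_{ij}$ of the product of $\theta_l^{-1}$ over the vertices of this path is the product of its edge weights. Indeed, no other ordering of these vertices is a path from $i$ to $j$. Hence $N_{ij}$ is a nonzero rational function of $D$. Fix such a $D$, with all $\theta_i\ne0$.

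Suppose $N_{ij}N_{jl}N_{li}=N_{il}N_{lj}N_{ji}$ for all distinct $i,j,l\in I$. As in Kolmogorov's cycle criterion, fix an index $1\in I$ and set $c_1=1$ and $c_j=N_{1j}/N_{j1}$. Then $\diag(c)N$ is symmetric. So are $\diag(c)N^{-1}$ and $\diag(c)B$, contrary to assumption. After relabeling, we therefore have
\[
\omega=N_{12}N_{23}N_{31}-N_{13}N_{32}N_{21}\ne0 .
\]

\emph{Step 2: reduction to a ring.} Set $r_i=\theta_iz_i-v_i$ for $i\in I$. Close the ports outside $I$ by the gains $z_i=0$, and the ports in $I\setminus\{1,2,3\}$ by the gains $z_i=v_i/\theta_i$, for which $r_i=0$. What remains of $L$ is parameterized by $(r_1,r_2,r_3)$ through $z_I=Nr$. For each cyclic permutation $(i,j,l)$ of $(1,2,3)$, define two linear forms on port $i$:
\begin{align*}
\xi_i&=N_{lj}(z_i-N_{ii}r_i)+N_{ij}N_{li}\,r_i,\\
\chi_i&=N_{jl}(z_i-N_{ii}r_i)+N_{il}N_{ji}\,r_i .
\end{align*}
Their determinant with respect to $(z_i-N_{ii}r_i,\,r_i)$ is $-\omega$, so they are coordinates on that port. Substituting $z_i-N_{ii}r_i=N_{ij}r_j+N_{il}r_l$ gives
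\[
\chi_1=N_{13}N_{21}r_1+N_{12}N_{23}r_2+N_{13}N_{23}r_3=\xi_2,
\]
and cyclically $\chi_2=\xi_3$ and $\chi_3=\xi_1$. These three equations define a three-dimensional space, so they describe the remaining interconnection exactly.

\emph{Step 3: the PQIs and the components.} For $i=1,2,3$, take
\begin{equation}\label{eq.sector}
q_i=(\chi_i+3\xi_i)\big(\tfrac1{10}\xi_i-\chi_i\big),
\end{equation}
whose cone consists of the gains $\chi_i/\xi_i\in[-3,\frac1{10}]$. A nonzero solution of the ring requires three gains with product $1$, whereas the product is at most $\frac9{10}$. By compactness, $L\cap\C=\{0\}$ if the other ports are given sufficiently thin cones around their gains.

Place the transfer function $(-3+\eta s)/(s+1)$ from $\xi_i$ to $\chi_i$ at each of the three ports, with $\eta>0$ small. By Lemma~\ref{lem.test}, with $\alpha=\frac{31}{20}\xi_i$ and $\beta=\chi_i+\frac{29}{20}\xi_i$, these components satisfy \eqref{eq.sector}, and they have the form \eqref{eq.sys} for generic $\eta$. The network is well-posed, because all feedthrough lines lie in the cones. Its poles solve $(-3+\eta s)^3=(s+1)^3$, and two of them tend to $(1\pm3\sqrt3\,j)/2$ as $\eta\to0$. Thus c) fails.
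\end{proof}

\begin{corollary}
Consider the directed coupling $u_i=\sum_ja_{ij}(y_j-y_i)$ with $a_{ij}\ge0$. The steady-state test guarantees convergence for all PQIs if and only if each strongly connected component satisfies detailed balance, $\pi_ia_{ij}=\pi_ja_{ji}$, for some $\pi_i>0$.
\end{corollary}
\begin{proof}
Within a strongly connected component, nonzero weights with $c_ia_{ij}=c_ja_{ji}$ all have the same sign. Apply Theorem~\ref{thm.recip}.
\end{proof}

\subsection{MIMO Components}
Let the ports lie in $\R^{2m}$, and let the interconnection be $M\otimes\mathrm{Id}_m$ with $M$ reciprocal. Suppose $q_i=\tilde v_i^\top\tilde z_i$, where
\begin{equation}\label{eq.sympl}
T_i^\top JT_i=c_iJ,\qquad J=\begin{bmatrix}0&\mathrm{Id}_m\\-\mathrm{Id}_m&0\end{bmatrix}.
\end{equation}
Then \eqref{eq.sym} still holds. Theorem~\ref{thm.alt}i) follows for $Q=\sum_iq_i$ by the same proof, with $\|\beta_i\|^2$ in \eqref{eq.eig}, so the steady-state test again guarantees convergence. After positive scaling of $q_i$, condition \eqref{eq.sympl} covers all scalar indices with $\rho\nu<1/4$. It also covers a symmetric matrix-valued output index, or a symmetric matrix-valued input index, as in \cite{Ru2026}. Some condition on the PQIs is needed.

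\begin{example}
Take two agents and one edge, with $m=2$, so that $u_1=-\mu$, $u_2=\mu$ and $\zeta=y_1-y_2$. Label the coordinates by
\begin{align*}
u_1&=(\xi_1,a_1),& y_1&=(b_1,\chi_1),\\
u_2&=(a_2,\xi_2),& y_2&=(\chi_2,b_2),\\
\zeta&=(a_3,\xi_3),& \mu&=(a_3+b_3,\chi_3).
\end{align*}
When all $b_i=0$, the interconnection is the ring $\xi_1=\chi_2$, $\xi_2=\chi_3$, $\xi_3=\chi_1$, and the ring variables determine the $a_i$. Add $\epsilon a_i^2-b_i^2/\epsilon$ to \eqref{eq.sector}. The steady-state test is passed for small $\epsilon>0$, since a limit of unit vectors in $L\cap\C$ as $\epsilon\to0$ would be a nonzero solution of the ring in the cones \eqref{eq.sector}. The components of Step 3, with $b_i=0$, satisfy these inequalities and make the network unstable.
\end{example}

\section{Case Study}\label{sec.case}
Consider a cycle of even length at least four. The odd nodes have indices $(-2/3,-1/3)$, as in Example~\ref{ex.agent}, so their cone is $(u+y)(u+2y)\ge0$. The even nodes have indices $(\rho,0)$ with $\rho>0$. The controllers have indices $(30/47,18/47)$, so their cone consists of the gains in $[\frac23,\frac9{10}]$. We show that these data guarantee convergence of all port variables if and only if $\rho>4$, whatever the length of the cycle.

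By Theorem~\ref{thm.main}, it suffices to study static gains. Let $\mu_e=g_e\zeta_e$ on the edges, and $u_j=a_jy_j$ with $a_j\in[\rho,\infty]$ at the even nodes. Eliminating the even nodes gives $u=-Yy$ at the odd nodes, where $Y$ is symmetric and
\[
y^\top Yy=\min_{y_{\rm even}}\ \sum_eg_e\zeta_e^2+\sum_{j\text{ even}}a_jy_j^2 .
\]
Choosing $y_{\rm even}=0$ gives an upper bound. Splitting each $a_j$ equally between its two edges, and minimizing on each edge separately, gives a lower bound:
\[
\frac{2}{3/2+2/\rho}\,\mathrm{Id}\preceq Y\preceq\frac95\,\mathrm{Id}.
\]
If $\rho>4$, the eigenvalues of $Y$ lie in $(1,2)$. Hence
\[
\sum_{i\text{ odd}}(u_i+y_i)(u_i+2y_i)=y^\top(Y-\mathrm{Id})(Y-2\,\mathrm{Id})y<0
\]
for $y\ne0$, while $y=0$ forces all port variables to vanish. The test is passed. If $\rho\le4$, take $(u,y)=(-1,1)$ at the odd nodes, $(u,y)=(1,\frac14)$ at the even nodes, and $g_e=\frac23$. This is a nonzero point of $L\cap\C$.

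The weights in \eqref{eq.Q} are $3$ at the odd nodes, $1$ at the even nodes and $47/7$ on the edges. The unweighted sum of the PQIs fails for every $\rho$: with $y=0$ and a unit flow into one odd node along each of its two edges, it equals $\frac43-\frac{60}{47}>0$. For $\rho>4$ and cursive relations, Corollary~\ref{cor.limit} gives the limit as the solution of a strongly convex problem, even when half of the agents have no integral function.

\section{Conclusions}
On a connected reciprocal interconnection of SISO systems, passivity indices guarantee convergence exactly when they guarantee uniqueness of the steady state, and one explicit quadratic form decides both. When that form is negative definite and the relations are cursive, the transformations of \cite{SJZ} need not be implemented. Used as changes of variables, with their determinants fixed by reciprocity, they reveal the convex problems that the original network solves. Reciprocity of the strongly connected components is also necessary for the steady-state test to guarantee convergence under all PQIs. For MIMO components we gave a sufficient condition on the PQIs and a counterexample without it. A full description of the MIMO inequalities for which the test is exact remains open.

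\appendix[Proof of Lemma~\ref{lem.chord}]
\begin{proof}
If $\Theta(k)$ were disconnected, two directions outside it would separate two of its points. Take these directions as coordinate axes, so that both coordinates are injective on $k$. Any two chords have their endpoints in a compact connected set $X=\gamma([t_1,t_2])$. The first coordinate maps $X$ homeomorphically onto an interval. The second coordinate is then a continuous injective function of the first, hence strictly monotone. The two chords therefore have slopes of the same sign, and the axes do not separate their directions. Thus $\Theta(k)$ is connected.

For the second claim, let two distinct points of $k$ lie on an affine line $\ell$ of direction $\theta$. Since $k$ is path-connected, a simple arc in $k$ joins them. If the arc lies in $\ell$, it contains a segment, and the claim follows. Otherwise it has a subarc $X$ with distinct endpoints $p,p'\in\ell$ and with its interior on one side of $\ell$. Let $h$ have direction $\theta$, with $0<\|h\|<\|p-p'\|$. The arcs $X$ and $X+h$ lie on the same side of $\ell$, and their endpoints alternate along $\ell$. By the Jordan curve theorem they intersect. Hence $h\in X-X$, so $h$ is a chord of $k$.
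\end{proof}

\end{document}
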